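# Binning Uncertainty in Multiclass Classification and Its Connection to the Cost of Pairwise Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrone and Kearsley showed that the inherent uncertainty of a $K$-class problem can be recovered from pairwise Bayes classifiers by locating the prevalences at which their labels switch. Only finitely many classifiers can be trained, however, and this leaves a binning uncertainty. We determine, up to absolute constants, how many are needed to reduce it to $\epsilon$ when each classifier involves at most $s$ classes. In the worst case the answer is $(K+K^2s^{-2}\log K)/\epsilon$. For randomly chosen prevalences and root-mean-square error it is $\min\{\sqrt K/\epsilon,\epsilon^{-2}\}+K^2/(s^2\epsilon)$. Thus every pairwise method needs order $K^2\log K/\epsilon$ classifiers in the worst case, whereas an explicit tournament needs the optimal $K/\epsilon$. The lower bounds hold for the inherent uncertainty alone, while the constructions recover all class probabilities. The main lower bound rests on the fact that indistinguishable density ratios form a lattice, so that their errors cannot cancel.

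## 1. Introduction

A classifier returns a label, but uncertainty quantification (UQ) requires the probability that this label is wrong. The level-set theory of Ref. [1] connects the two by treating prevalence as a variable. As it varies, the Bayes label of a point switches at a value that reveals a ratio of class-conditional densities. Constructions 1 and 2 of that work show that two classes at a time suffice to recover the multiclass uncertainty, even when the densities have different supports.

These constructions use a continuum of classifiers. The experiment in Ref. [1] uses 99 for each pair of classes, and the resulting loss of resolution is there called *binning uncertainty*. This leaves three questions: (i) how small can binning uncertainty be made with $N$ classifiers; (ii) does the restriction to pairs cost anything; and (iii) does it help to choose the prevalences at random?

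The purpose of this paper is to answer these questions with matching upper and lower bounds. Three ideas organize the analysis.

First, the density ratios compatible with a list of labels are closed under coordinatewise maxima and minima. Their errors can therefore all point in the same direction, and under a uniform distribution they are nonnegatively correlated. This turns a volume estimate in many dimensions into a lower bound for a single number.

Second, many unlikely classes can together be as important as one likely class. A typical pair of classes must therefore be resolved on about $\log K$ different scales.

Third, a classifier trained on two *groups* of classes compares the most likely member of one with the most likely member of the other. We need not know these members beforehand. A tournament of such comparisons avoids the quadratic cost of pairs.

As in Ref. [1], we work in the infinite-sample limit, where every trained classifier is Bayes optimal. The lower bounds are therefore not caused by sampling or optimization error.

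Some history is useful here. Binary class switching goes back at least to Refs. [2, 3] and uses order $1/\epsilon$ classifiers. Reference [4] extends it with a grid on the whole simplex, at a cost exponential in $K$. Reference [5] uses all pairs. Reference [6] uses only the pairs containing a baseline class, which is linear in $K$ but not uniformly accurate (see Sec. 5). We know of no earlier matching bounds in $K$ and $\epsilon$. Related query problems arise for language-model logits, where queries adapt to one input [8], and for multinomial logit models, where answers are noisy and pairs are nearly optimal [9].

Several of our tools are borrowed. The cell structure in Lemma 2 is known from tropical geometry [10–12]. Tournaments and products of estimates along a tree appear in Refs. [13, 14]. Construction 3 uses the Gumbel-max identity (see, e.g., Ref. [15]), and the random estimator in Lemma 4 is ordinary stochastic rounding.

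Section 2 states the main results, and Sec. 3 develops the tools. Section 4 proves the lower bounds and gives the constructions. Section 5 treats two existing methods as examples, and Sec. 6 discusses costs and limitations.

### 1.1. On Notation and Conventions

- The classes $1,\dots,K$ have bounded densities $P_j$ on a set $\Gamma$. The test prevalence $\chi$ is known and has positive entries. We consider points $r$ with $Q(r)=\sum_j\chi_jP_j(r)>0$.
- The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.
- The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, $e_j$ is a coordinate vector, and $\mathbb I$ is an indicator.
- A Bayes label is ambiguous at ties, including points where all of the classifier's classes have zero density. Guarantees must hold for every measurable rule that resolves this ambiguity. In lower bounds we use the rule that returns the least eligible class.

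## 2. Global Perspective on Binning Uncertainty

### 2.1. Overview: what do finitely many classifiers determine?

At a point $r$, the posterior and the inherent uncertainty are
$$p_j=\frac{\chi_jP_j(r)}{Q(r)},\qquad u=1-\max_jp_j .$$
The Bayes classifier trained at affine prevalence $q$ returns a class in the support of $q$ that maximizes $q_jP_j(r)$. With $w_j=q_j/\chi_j$, this reads
$$\hat C^\star(r,q)\in\operatorname*{argmax}_j\,w_jp_j .$$
Up to scale, every nonzero $w\ge0$ arises in this way. We therefore identify a classifier with its weight vector $w$. Its **arity** is the number of nonzero entries.

**Definition 1.** A **scheme** of size $N$ and arity $s$ is a list of at most $N$ classifiers, each of arity at most $s$, together with a decoder that maps their labels at $r$ to an estimate $\hat u$. A **randomized scheme** is a scheme drawn at random, independently of the densities and of $r$.

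The list cannot depend on $r$, because training precedes testing.

**Definition 2.** Let $N_{\rm wc}(K,s,\epsilon)$ be the least size of a scheme of arity $s$ with $|\hat u-u|\le\epsilon$ for all densities and all $r$. Let $N_{\rm ms}(K,s,\epsilon)$ be the least size of a randomized scheme of arity $s$ with $\mathbb E(\hat u-u)^2\le\epsilon^2$ for all densities and all $r$.

**Theorem 1 (Worst-Case Binning Uncertainty).** *For $2\le s\le K$ and $0<\epsilon\le1/100$,*
$$N_{\rm wc}(K,s,\epsilon)\asymp\frac K\epsilon+\frac{K^2\log K}{s^2\epsilon}.$$
*A scheme of this size gives an estimate $\hat p$ with $\|\hat p-p\|_1\le\epsilon$.*

**Theorem 2 (Mean-Square Binning Uncertainty).** *In the same range,*
$$N_{\rm ms}(K,s,\epsilon)\asymp\min\left\{\frac{\sqrt K}\epsilon,\frac1{\epsilon^2}\right\}+\frac{K^2}{s^2\epsilon}.$$
*A randomized scheme of this size gives an estimate $\hat p$ with $\mathbb E\|\hat p-p\|_2^2\le\epsilon^2$.*

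In both cases we set $\hat u=1-\max_j\hat p_j$, so that $|\hat u-u|\le\|\hat p-p\|_2\le\|\hat p-p\|_1$.

### 2.2. Consequences for UQ

The extreme cases are as follows.

| | Worst case | Mean square |
|---|---|---|
| Pairwise, $s=2$ | $K^2\log K/\epsilon$ | $K^2/\epsilon$ |
| Unrestricted, $s=K$ | $K/\epsilon$ | $\min\{\sqrt K/\epsilon,\ \epsilon^{-2}\}$ |

Pairwise training thus loses a factor of order $K\log K$ in the worst case, whatever grids and decoder are used. To remove this loss, arity of order $\sqrt{K\log K}$ is necessary and sufficient.

The binary error rate $1/N$ also fails to persist for many classes. When $K\ge N$, the best root-mean-square error has order $N^{-1/2}$. This is the rate obtained by simply counting $N$ independent samples from $p$.

## 3. Basic Mathematical Tools

### 3.1. Indistinguishable Posteriors: A Set-Theoretic View

Reference [1] stresses that density ratios need not come from normalized densities. We first check that normalization does not restrict our examples.

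**Lemma 1.** *Every probability vector $p$ is the posterior on $[0,1)$ for some bounded densities on $\Gamma=[0,K+1)$ whose posterior elsewhere does not depend on $p$.*

*Proof.* Let $a=\min_j\chi_j/2$. Let $P_j$ equal $ap_j/\chi_j$ on $[0,1)$, equal $1-ap_j/\chi_j$ on $[j,j+1)$, and vanish elsewhere. The posterior is $p$ on $[0,1)$ and $e_j$ on $[j,j+1)$. ∎

We may therefore work directly with $p$. Two posteriors with the same labels even give classifiers that agree on all of $\Gamma$.

Our lower bounds use posteriors of the following form. One class $j$, the **anchor**, has $x_j=1$. The others have $x_k\ge0$ with $X=\sum_{k\ne j}x_k\le1$, and $p=x/(1+X)$. Then
$$u=\frac X{1+X},\qquad |u-u'|\ge\frac{|X-X'|}4 . \tag{1}$$
Applying this to two independent copies of a random $X$ gives $\operatorname{Var}u\ge\operatorname{Var}X/16$.

**Definition 3.** Fix a scheme, an anchor, and $m\ge1$ other classes. Give these classes the values $x_k=y_k/m$, where $y\in(0,1)^m$, and give all remaining classes the value zero. A **cell** is the set of all $y$ that produce a given list of labels.

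**Lemma 2.** *Every cell is closed under $\vee$ and $\wedge$. A scheme of size $N$ has at most $\theta^{-m}$ nonempty cells, where*
$$\theta=\frac m{e(N+m)} .$$

*Proof.* A cell is defined by strict and weak inequalities between terms $w_cx_c$ and $w_kx_k$. Each such inequality is preserved by $\vee$ and $\wedge$.

For the count, discard the classifiers that contain none of the $m+1$ chosen classes, since their labels are constant. Suppose that $x$ and $x'$ produce lists $(c_i)$ and $(c_i')$ in which each class occurs equally often. For the $i$th classifier,
$$w^i_{c_i}x_{c_i}\ge w^i_{c_i'}x_{c_i'}>0 . \tag{2}$$
Multiplying over $i$ cancels the factors $x_k$ and gives $\prod_iw^i_{c_i}\ge\prod_iw^i_{c_i'}$. Exchanging $x$ and $x'$ gives the reverse inequality. Hence the first inequality in Eq. (2) is an equality for every $i$.

It follows that $c_i'$ is also a maximizer at $x$, so $c_i\le c_i'$. By symmetry, $c_i=c_i'$. A cell is thus determined by its label counts, of which there are at most $\binom{N+m}m\le\theta^{-m}$. ∎

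### 3.2. Extracting Ratios from Labels

For $w\ge0$, define its **value** $V(w)=\max_jw_jp_j$. Values can be compared even when the supports overlap.

**Lemma 3.** *The label of the classifier $w\vee w'$ identifies a **winner** among $w,w'$ whose value is $\max\{V(w),V(w')\}$. If all pairs in a finite list are compared, any vector with the most wins has maximal value.*

*Proof.* Given the label $J$, declare $w$ the winner if $w_J\ge w_J'$, and $w'$ otherwise. The winner has value at least $(w\vee w')_Jp_J=\max\{V(w),V(w')\}$. (If $w=w'=0$, no classifier is needed.)

Suppose that $a$ vectors in the list have nonmaximal value. Each of them wins at most $a-1$ comparisons, while each maximal vector wins at least $a$. ∎

Now suppose that $V(w)>0$ and $\rho=V(w')/V(w)\le1$. Given a grid $0=t_0<\dots<t_I=1$, we estimate $\rho$ in one of two ways.

- **Downward rounding.** Let $\hat\rho$ be the largest $t_i>0$ for which $w'$ wins against $t_iw$, or zero if there is none.
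- **Random rounding.** Draw $\tau_i$ uniformly from $(t_{i-1},t_i)$, and let $\hat\rho=\sum_i(t_i-t_{i-1})\,\mathbb I[w'\text{ wins against }\tau_iw]$.

Both estimates lie in $[0,1]$ and vanish when $\rho=0$. We do not know at training time which vector has the larger value, so we train both orientations. This doubles the cost.

**Lemma 4.** *For $b\ge1$ and $0<\delta\le1$, there is a grid $G(\delta,b)$ with $O(\delta^{-1}\log 2b)$ points on which downward rounding satisfies*
$$0\le\rho-\hat\rho\le\delta(\rho+1/b). \tag{3}$$
*On this grid or any refinement of it, random rounding satisfies*
$$\mathbb E\hat\rho=\rho,\qquad\operatorname{Var}\hat\rho\le\delta^2\rho(\rho+1/b). \tag{4}$$

*Proof.* Take $t_i=b^{-1}\sinh^2(i\delta/4)$. Stop at the first point that is at least one, and replace it by one. This gives the stated size. The replacement only decreases the quantities bounded below, so we ignore it.

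Let $\rho\in[t_{i-1},t_i]$, and put $\alpha=(i-1)\delta/4$, $\beta=i\delta/4$ and $x=b\rho$. Then
$$b(t_i-t_{i-1})=\cosh^2\beta-\cosh^2\alpha\le(e^{\delta/2}-1)\cosh^2\alpha\le\delta(1+x).$$
Downward rounding returns either $\rho$ or the left endpoint of a grid interval containing $\rho$. This proves Eq. (3).

In random rounding only the $i$th term is random. The mean is $\rho$ and the variance is $(\rho-t_{i-1})(t_i-\rho)$, which refinement cannot increase. Direct expansion gives
$$(x-\sinh^2\alpha)(\sinh^2\beta-x)=x(1+x)\sinh^2(\beta-\alpha)-\big[x\cosh\alpha\cosh\beta-(1+x)\sinh\alpha\sinh\beta\big]^2 .$$
Dividing by $b^2$ and using $\sinh(\delta/4)\le\delta$ proves Eq. (4). ∎

## 4. Optimal Class-Switching with Many Classes

### 4.1. Determining When a Scheme Is Too Small

There are two obstructions. The first applies at every arity. For its mean-square form we use the FKG inequality [16] in the continuous version of Ref. [17]:

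> If a probability density $f$ on $(0,1)^m$ satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$ for all $y,y'$, then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance.

**Proposition 1 (Errors Within a Cell Do Not Cancel).** *For $\epsilon\le1/100$,*
$$N_{\rm wc}\gtrsim K/\epsilon,\qquad N_{\rm ms}\gtrsim\min\{\sqrt K/\epsilon,\ \epsilon^{-2}\}.$$

*Proof.* By Lemma 2, some cell has volume at least $\theta^m$. Let $a_k$ and $b_k$ be the infimum and supremum of $y_k$ on this cell. The cell is closed under finite minima and maxima, so it contains points arbitrarily close to each of $a$ and $b$. The oscillation of $X$ on the cell is therefore
$$\frac1m\sum_k(b_k-a_k)\ge\prod_k(b_k-a_k)^{1/m}\ge\theta .$$
The decoder is constant on the cell, so Eq. (1) forces $\epsilon\ge\theta/8$. Taking $m=K-1$ yields
$$N\ge(K-1)\left(\frac1{22\epsilon}-1\right).$$

For the second claim, fix a realization of the scheme and let $y$ be uniform on $(0,1)^m$. Condition on a cell $\Lambda$ of volume $v_\Lambda>0$. By Lemma 2, the conditional density $\mathbb I_\Lambda/v_\Lambda$ satisfies the FKG hypothesis. The coordinates thus have nonnegative covariances, and
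$$\operatorname{Var}(X\mid\Lambda)\ge\frac1{m^2}\sum_k\operatorname{Var}(y_k\mid\Lambda)\ge\frac1m\prod_k\operatorname{Var}(y_k\mid\Lambda)^{1/m}.$$

The conditional differential entropy of $y$ is $\log v_\Lambda$. Entropy is subadditive, and the Gaussian maximizes it at fixed variance. Hence
$$v_\Lambda^2\le\prod_k2\pi e\operatorname{Var}(y_k\mid\Lambda).$$
The mean-square error, averaged over $y$, is consequently at least
$$\sum_\Lambda v_\Lambda\operatorname{Var}(u\mid\Lambda)\ge\frac1{32\pi em}\sum_\Lambda v_\Lambda^{1+2/m}\ge\frac{\theta^2}{32\pi em}.$$
The last step uses convexity and the bound $\theta^{-m}$ on the number of cells.

The distribution of $y$ does not depend on the scheme, so we may average over its realizations. This gives $\epsilon\ge\sqrt m/[45(N+m)]$. Choose
$$m=\min\{K-1,\lfloor(90\epsilon)^{-2}\rfloor\}\ge1 .$$
Then $N\ge\sqrt m/(45\epsilon)-m\ge\sqrt m/(90\epsilon)$, which proves the claim. ∎

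The second obstruction is that a classifier of small arity contains few pairs of classes.

**Proposition 2 (The Cost of Small Arity).** *Let $\epsilon\le1/100$. If a scheme has worst-case error at most $\epsilon$ and its classifiers have arities $s_i$, then*
$$A:=\sum_is_i(s_i-1)\gtrsim\frac{K^2\log K}\epsilon . \tag{5}$$
*In particular, $N_{\rm wc}\gtrsim K^2\log K/(s^2\epsilon)$. Moreover, $N_{\rm ms}\gtrsim K^2/(s^2\epsilon)$.*

*Proof.* For each classifier containing both $j$ and $k$, call $w_j/w_k$ a *switching value* of the ordered pair $(j,k)$. There are $A$ such values, counted with multiplicity. When $j$ is the anchor, these are the values of $x_k$ at which a comparison between $j$ and $k$ changes.

Let $\lambda=\lfloor\log_2K\rfloor$ and $I_l=(2^{-l-1},2^{-l})$ for $0\le l<\lambda$. By averaging, there are $j$ and $l$ for which the pairs $(j,k)$ together have at most $A/(K\lambda)$ switching values in $I_l$. Put
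$$\nu=\frac{2A}{K(K-1)\lambda},\qquad\gamma=2^{1/(\nu+1)}.$$
More than $(K-1)/2$ classes $k$ contribute at most $\nu$ of these values. Since $2^l\le K/2$, we can choose a set $T$ of exactly $2^l$ such classes. For each $k\in T$, some interval $(a_k,\gamma a_k)\subseteq I_l$ contains no switching value of $(j,k)$.

Take $j$ as the anchor. Set $x_k=ta_k$ for $k\in T$, with $1<t<\gamma$, and set the remaining coordinates to zero. Then $X\le1$. As $t$ varies, ratios within $T$ stay fixed and no comparison with $j$ changes. All labels are therefore constant. The oscillation of $X$ is
$$(\gamma-1)\sum_{k\in T}a_k\ge\frac{\log2}{2(\nu+1)} .$$
Equation (1) now gives $\epsilon\ge1/[24(\nu+1)]$. Hence $\nu\gtrsim1/\epsilon$, which is Eq. (5).

For the mean-square bound, again fix a realization of the scheme. Choose an ordered pair $(j,k)$ uniformly. Take $j$ as the anchor, let $x_k$ be uniform on $(0,1)$, and set the other coordinates to zero.

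If this pair has $\nu_{jk}$ switching values, they divide $(0,1)$ into at most $\nu_{jk}+1$ intervals on which the labels are constant. Let their lengths be $\ell_i$. Even a decoder that knows the pair has mean-square error at least
$$\frac1{16}\sum_i\frac{\ell_i^3}{12}\ge\frac1{192(\nu_{jk}+1)^2}.$$
The average of $\nu_{jk}$ is at most $Ns^2/[K(K-1)]$. Applying Jensen's inequality and averaging over schemes gives
$$\frac{Ns^2}{K(K-1)}\ge\frac1{14\epsilon}-1 . \qquad ∎$$

Propositions 1 and 2 prove the lower bounds in both theorems.

**Remark 1.** For uniform $\chi$, Theorem 2 remains true when the squared error is also averaged over the test population. The upper bound is immediate. For the lower bound, randomly relabel the classes in either of the two random posteriors used above. The result has mean $\chi$ and can be written as $p(r)$ with $r$ uniform on $[0,1]$. The bounded densities $P_j(r)=Kp_j(r)$ then realize it as a single test population.

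### 4.2. Constructing Optimal Schemes from Tournaments

We may assume that $K$ and $s$ are powers of two. To arrange this, round $s$ down and add classes of zero probability, which are omitted from the actual classifiers. The claimed bounds change only by constant factors.

Each construction divides the classes into $n=2K/s$ **blocks** of size $s/2=2^H$. No classifier involves more than two blocks, so the arity is at most $s$.

Each decoder computes a nonzero vector $z\ge0$, up to an unknown positive factor, and returns $\hat p=z/\|z\|_1$. Since $\hat p-z=(1-\|z\|_1)\hat p$,
$$\|\hat p-p\|_a\le\big|1-\|z\|_1\big|+\|z-p\|_a,\qquad a\in\{1,2\}. \tag{6}$$
It therefore suffices to control $z-p$. For a set $v$ of classes, let $p^v$ be $p$ with the coordinates outside $v$ set to zero. Write
$$M(v)=\max_{j\in v}p_j,\qquad S(v)=\sum_{j\in v}p_j,\qquad M=\max_jp_j .$$

**Construction 1 (Deterministic Tournament).** We construct the scheme required by Theorem 1.

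Arrange each block as the leaves of a complete binary tree. Identify a node of height $h$ with its set of $2^h$ classes. At an internal node $v$, compare the indicator vectors of its two children. Call the winner $W$ and the loser $L$. Estimate $\rho_v=M(L)/M(v)$ by downward rounding on $G(\delta_h,2^h)$. If $M(v)=0$, this procedure returns some number in $[0,1]$, which will not matter.

Also compare the indicators of all pairs of blocks. Lemma 3 identifies a block $B^\star$ with $M(B^\star)=M$. Estimate $\rho_B=M(B)/M$ on $G(\delta,K)$, training this grid for every pair of blocks, and set $\hat\rho_{B^\star}=1$. For $j\in B$, define
$$z_j=M\,\hat\rho_B\prod_{v:\ j\text{ lies in the losing child of }v}\hat\rho_v .$$
The labels determine $z/M$, and one entry of this vector equals one.

To analyze the error, define $z^v$ for each node $v$ as follows. It vanishes outside $v$, and its $j$th entry for $j\in v$ is $M(v)$ times the product above, restricted to $v$ and its descendants. Then $z^v=p^v$ at the leaves and $0\le z^v_j\le M(v)$. Writing $\kappa=\hat\rho/\rho$, we have
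$$z^v=z^W+\kappa_vz^L,\qquad z=\sum_B\kappa_Bz^B . \tag{7}$$
A term with $M(L)=0$ or $M(B)=0$ vanishes, because either its estimated ratio is zero or $M(v)=0$. We omit such terms from now on. Indeterminate ratios thus never affect the result.

Downward rounding gives $z^v\le p^v$ coordinatewise. The deficit $\Delta(v)=\|p^v-z^v\|_1$ therefore satisfies
$$\Delta(v)=\Delta(W)+\Delta(L)+(1-\kappa_v)\|z^L\|_1 .$$
Now $\|z^L\|_1$ is at most both $S(L)$ and $2^hM(L)$. By Eq. (3),
$$(1-\kappa_v)\|z^L\|_1\le\delta_h\Big(1+\frac1{2^h\rho_v}\Big)\|z^L\|_1\le\delta_h\big[S(L)+M(v)\big]\le\delta_hS(v).$$
The nodes of height $h$ together add at most $\delta_h$ to the deficit.

The same calculation shows that a block $B\ne B^\star$ adds at most $\delta[S(B)+M/n]$. These terms sum to at most $\delta$, because $M\le S(B^\star)$.

Choose $\delta=\epsilon/6$ and $\delta_h=\epsilon/(6h^2)$. Then $\|z-p\|_1\le\epsilon/2$, and Eq. (6) gives $\|\hat p-p\|_1\le\epsilon$. The number of classifiers satisfies
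$$N\lesssim\sum_{h=1}^H\frac K{2^h}\,\frac{h^3}\epsilon+\frac{n^2\log K}\epsilon\lesssim\frac K\epsilon+\frac{K^2\log K}{s^2\epsilon}.$$
Q.E.F.

### 4.3. Randomizing the Prevalences

Randomness helps in two ways. Unbiased rounding errors add in quadrature, and two likely classes rarely meet low in a randomly arranged tournament.

To track both effects, introduce the Hilbert norm and the collision weight
$$\|z\|_*^2=\|z\|_2^2+\Big(\sum_jz_j\Big)^2,\qquad\Phi(v)=\sum_{j,k\in v,\ j\ne k}p_jp_k .$$
Assign the classes to the leaves by a uniformly random permutation. Two distinct classes then share a node of height $h$ with probability $(2^h-1)/(K-1)$. Hence
$$\mathbb E\sum_{v\text{ of height }h}\Phi(v)\le\frac{2^h}K,\qquad\mathbb E\sum_B\Phi(B)\le\frac1n . \tag{8}$$

By Eq. (6), $\|\hat p-p\|_2^2\le2\|z-p\|_*^2$. It is thus enough to obtain $\mathbb E\|z-p\|_*^2\lesssim\epsilon^2$ with the size claimed in Theorem 2. Dividing $\epsilon$ by a constant then finishes the proof.

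**Construction 2 (Randomized Tournament).** Suppose that $\epsilon\le K^{-1/2}$. Use Construction 1 with the random assignment, independent random rounding, and
$$\delta_h=\frac\epsilon h\sqrt{\frac K{2^h}}\le2^{-h/2},\qquad\delta=\epsilon\sqrt n\le1 .$$
Between blocks, use the union of the grids $G(\epsilon,1)$ and $G(\delta,K)$. The size satisfies
$$N\lesssim\frac1\epsilon\Big[\sum_hh^2\sqrt{K/2^h}+n^2+n^{3/2}\log K\Big]\lesssim\frac{\sqrt K+n^2}\epsilon ,$$
where we used $n^{3/2}\log K\le n^2+\log^4K$.

Condition on the assignment, which fixes the winning children and $B^\star$. In Eq. (7), the quantities $z^W$, $z^L$ and $\kappa_v$ are independent, and $\mathbb E\kappa_v=1$. By induction, $\mathbb Ez^v=p^v$. Put
$$D(v)=\mathbb E\|z^v-p^v\|_*^2,\qquad F(v)=\mathbb E\|z^v\|_*^2 .$$
Independence gives
$$D(v)=D(W)+D(L)+\operatorname{Var}(\kappa_v)F(L).$$

We need two bounds on $F$:
$$F(v)\le D(v)+\Phi(v)+2M(v)S(v), \tag{9a}$$
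$$F(v)\le2|v|\,M(v)S(v). \tag{9b}$$
The first follows from $F(v)=D(v)+\|p^v\|_*^2$. The second follows from $\|z^v\|_*^2\le2\|z^v\|_1^2\le2|v|M(v)\|z^v\|_1$.

Equation (4) gives $\operatorname{Var}\kappa_v\le\delta_h^2+\delta_h^2/(2^h\rho_v)$. Apply Eq. (9a) to the first term and Eq. (9b) to the second. Since $M(L)\le M(v)\le S(W)$,
$$\operatorname{Var}(\kappa_v)F(L)\le\delta_h^2\big[D(L)+\Phi(L)+3S(W)S(L)\big]\le\delta_h^2\big[D(L)+2\Phi(v)\big].$$
Let $D_h$ be the sum of $D(v)$ over nodes of height $h$, averaged over assignments. By Eq. (8),
$$D_h\le(1+2^{-h})D_{h-1}+2\epsilon^2/h^2,\qquad D_0=0 .$$
It follows that $D_H\le e(\pi^2/3)\epsilon^2\le9\epsilon^2$.

It remains to join the blocks. The two grids give
$$\operatorname{Var}\kappa_B\le\min\Big\{\frac{2\epsilon^2}{\rho_B},\ \delta^2+\frac{\delta^2}{K\rho_B}\Big\}\le\min\Big\{\frac{2\epsilon^2}{\rho_B},\ \delta^2\Big\}+\frac{\delta^2}{K\rho_B}.$$
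Again apply Eq. (9a) to the first term and Eq. (9b) to the second. Using $M(B)/\rho_B=M\le1$ and $|B|=K/n$, we obtain
$$\operatorname{Var}(\kappa_B)F(B)\le\delta^2\big[D(B)+\Phi(B)\big]+6\epsilon^2S(B).$$
Given the assignment, the errors of different blocks are independent and centered. Summing and using Eq. (8),
$$\mathbb E\|z-p\|_*^2\le(1+\delta^2)D_H+\delta^2/n+6\epsilon^2\le25\epsilon^2 .$$
Q.E.F.

When $K$ is much larger than $\epsilon^{-2}$, even one classifier per node may be too many. We then replace the trees by sampling.

**Construction 3 (Sampling Within Blocks).** Suppose that $K^{-1/2}<\epsilon\le1$. We construct a scheme of size $O(\epsilon^{-2}+n^2/\epsilon)$, keeping the random blocks.

A **draw** from a block $B$ consists of four independent weight vectors supported on $B$. Their entries are reciprocals of independent standard exponential variables. The value $V$ of the draw is the least of the four values. Its label $J$ is the label of a vector $w$ attaining that value.

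Ten classifiers identify $w$ and $J$, namely the four vectors and their six comparisons. When $S(B)>0$, the decoder also learns $p_J/V=1/w_J$. Two draws can be compared at any threshold by training all sixteen comparisons between their vectors. Thus Sec. 3.2 applies to draws at a constant-factor cost.

Suppose that $S(B)>0$, and put $\pi=p^B/S(B)$. For independent standard exponentials $E_j$, the minimum of $E_j/p_j$ over $B$ is exponential with rate $S(B)$. It is independent of the minimizing index, which has law $\pi$. Consequently,
$$V=S(B)/\xi,\qquad J\sim\pi,$$
where $\xi$ is the maximum of four standard exponentials and is independent of $J$. The density of $\xi$ is $O(t^3)$ near zero, so $\mathbb E\xi^{-3}<\infty$. All positive moments are also finite. Write $\mu=\mathbb E\xi^{-1}$.

In each block take a reference draw, with value $V_B=S(B)/\xi_B$ and label $J_B$. Take $d=\lceil1/(n\epsilon^2)\rceil$ further draws $(V_i,J_i)$, and thresholds $\tau_i$ with density $(1+t)^{-2}$ on $(0,\infty)$. All these choices are independent. The decoder computes
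$$Y_i=\frac{(1+\tau_i)^2}\mu\,\mathbb I[V_i>\tau_iV_B],\qquad y^B=\frac{p_{J_B}}{V_B}e_{J_B}+\frac1d\sum_{i=1}^dY_i\,\mathbb I[J_i\ne J_B]\,e_{J_i}.$$

Given the reference draw, $Y_i$ is independent of $J_i$. Integrating over $\tau_i$ gives
$$\mathbb EY_i=\frac{\mathbb E(V_i/V_B)}\mu=\xi_B,\qquad\mathbb EY_i^2=\frac{\mathbb E(1+V_i/V_B)^3-1}{3\mu^2}\lesssim1+\xi_B^3 .$$
Therefore $z^B=V_By^B$ has conditional mean $p^B$. Its conditional mean-square error $D(B)$, in the norm $\|\cdot\|_*$, satisfies
$$D(B)\lesssim\frac{S(B)^2}d\,(\xi_B^{-2}+\xi_B)(1-\pi_{J_B}). \tag{10}$$
Averaging over the reference draw bounds this by a constant times $S(B)^2(1-\|\pi\|_2^2)/d=\Phi(B)/d$. Equation (8) then gives
$$\mathbb E\sum_BD(B)\lesssim\frac1{nd}\le\epsilon^2 .$$

To join the blocks, compare all pairs of reference draws and find one with the largest value $V^\star$. Estimate $\rho_B=V_B/V^\star$ by independent random rounding on $G(\epsilon,1)$, setting $\hat\rho_B=1$ for the selected block. Put
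$$z=V^\star\sum_B\hat\rho_By^B .$$
Blocks of zero mass have $\hat\rho_B=0$, so their labels are irrelevant and we omit them. Given the blocks and reference draws, independence and Eq. (4) yield
$$\mathbb E\|z-p\|_*^2\le\sum_BD(B)+\sum_B\frac{2\epsilon^2}{\rho_B}\big[D(B)+2S(B)^2\big].$$

We have $1/\rho_B=V^\star\xi_B/S(B)$ and $V^\star\le\sum_BS(B)/\xi_B$. By Eq. (10) and the inequality $\xi^{-2}+\xi\ge1$, the second sum is at most a constant times
$$\epsilon^2\sum_{B,B'}S(B)S(B')\,\xi_{B'}^{-1}\big(\xi_B^{-1}+\xi_B^2\big).$$
Its expectation is $O(\epsilon^2)$, by the Cauchy–Schwarz inequality and $\sum_BS(B)=1$. Finally, the size is $O(nd+n^2/\epsilon)=O(\epsilon^{-2}+n^2/\epsilon)$. Q.E.F.

This completes the proofs of Theorems 1 and 2.

## 5. Practical Consequences Through Two Examples

### 5.1. Uniform Pairwise Grids

Take $\chi$ uniform, and train every pair at the prevalences $1/g,\dots,(g-1)/g$. Reference [1] uses this grid with $g=100$. Every switching value is then at least $1/(g-1)$.

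Let $p$ be proportional to $(1,t,\dots,t)$ with $0<t<1/(g-1)$. No label depends on $t$, but $u$ takes every value in
$$\Big(0,\ \frac{K-1}{K+g-2}\Big).$$

For $g=100$ and three classes, as in the experiment of Ref. [1], this interval has length below $0.02$. For $K=100$ it is $(0,1/2)$. All 490,050 classifiers then return the same labels whether the Bayes decision is almost certainly right or is wrong almost half the time. These are exact Bayes classifiers, so tests of monotonicity and self-consistency give no warning.

Reducing the error to $\epsilon$ requires $g\gtrsim K/\epsilon$. A uniform pairwise grid therefore needs $N\gtrsim K^3/\epsilon$, a factor of order $K^2$ more than the tournament.

### 5.2. A Common Baseline Class

The baseline method of Ref. [6] trains only the pairs that contain a fixed class. Let $K\ge3$, and suppose that the posterior is supported on two other classes. That pair has no switching values. The labels are therefore constant while $u$ ranges over $(0,1/2)$, and the worst-case error is at least $1/4$ for any grid.

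The method thus depends on the baseline being sufficiently probable at $r$, a requirement noted in Ref. [6]. Proposition 2 shows that no other choice of $O(K/\epsilon)$ pairwise classifiers is uniformly accurate for large $K$.

## 6. Discussion

### 6.1. On the Cost of a Classifier

Counting classifiers treats them as equally expensive, although a classifier with more classes uses more data. Suppose instead that cost is proportional to arity. Construction 1 with $s=K$ then costs $O(Kh^3/\epsilon)$ at height $h$, and $O(K\log^4K/\epsilon)$ in total. Pairwise training still costs at least a constant times $K^2\log K/\epsilon$, so the separation persists.

If cost is proportional to the square of the arity, Eq. (5) bounds every scheme below by a constant times $K^2\log K/\epsilon$. Construction 1 with $s=2$ attains this. Under that cost, pairwise training on the grids of Lemma 4 is optimal in the worst case.

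### 6.2. Limitations and Open Directions

The lower bounds concern the prevalence-indexed family $\hat C^\star(r,q)$ on which the level-set theory is built. They do not cover methods that change the learning problem, such as merging classes [6, 14], quantile regression [7], or reading softmax scores. The constructions use the test prevalence when choosing their weights. Their constants have not been optimized, and we claim no practical advantage for small $K$.

The main open question concerns finite training sets. Reference [1] uses redundant pairwise information to detect inconsistent classifiers, whereas the tournament decoder returns a probability vector for any list of labels. It remains to determine how many additional classifiers are needed to detect or correct training errors while retaining the resolution obtained here.
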